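# Where Exact Penalization and Proper Efficiency Can Fail in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang showed that proper efficiency in a nonconvex multiobjective problem is equivalent to stability, and to exact penalization, of a scalar program. We determine the sets on which these properties can fail. For programs with finitely many inequality constraints, a bounded objective and a lower semicontinuous value function, a set is exactly the set of unstable right-hand sides of some program if and only if it is a $G_\delta$ set of length zero on every $C^1$ curve with positive velocity components. We also find the infimal oscillation of the objective needed to force a given penalty parameter on a given bounded Borel set. Both results extend to finite-dimensional conic constraints with a solid pointed cone. For multiobjective problems with bounded criteria, the same curve condition decides which bounded Borel sets of constraint levels can carry unbounded trade-offs. In the diagonal projection of a compact Pareto front, by contrast, the properly efficient points can form any dense $F_\sigma$ set, and no other set.

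**Key words:** Multiobjective optimization, Properly efficient solution, Stability, Exact penalty function, Choquet capacity

## 1. Introduction

Let $X$ be a nonempty set and $f=(f_1,\dots,f_l):X\to R^l$, $l\ge2$. We study the problem

$$\text{(MOP)}\qquad \min f(x)\quad\text{s.t. } x\in X .$$

DEFINITION 1.1 (Geoffrion [8]). A point $x^*\in X$ is *efficient* if no $x\in X$ satisfies $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. For an efficient point, let $M_i(x^*)\in[0,\infty]$ be the infimum of all $M\ge0$ such that

$$f_i(x^*)-f_i(x)\le M\max_{j\ne i}\,(f_j(x)-f_j(x^*))^+,\quad\forall x\in X.$$

The point is *properly efficient* if every $M_i(x^*)$ is finite. The two solution sets are denoted by E and PE.

Let $\lambda\in\operatorname{int}R^l_+$. Huang and Yang [10, Theorem 3.1] proved, without convexity, that an efficient point $x^*$ belongs to PE if and only if, for some $r>0$,

$$\lambda^Tf(x)+r\max_i\,(f_i(x)-f_i(x^*))^+\ge\lambda^Tf(x^*),\quad\forall x\in X. \tag{1}$$

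They also showed that (1) is equivalent to the stability of one scalar program. These tests concern a single point. We ask which *sets* of points can fail them.

Fix a closed convex pointed cone $K\subset R^m$ and $e\in\operatorname{int}K$, and write $u\le v$ for $v-u\in K$. The main example is $K=R^m_+$, $e=(1,\dots,1)$. Semidefinite constraints are another. By a *program* we mean a family

$$(P_b)\qquad \min g(x)\quad\text{s.t. } x\in X,\ h(x)\le b,$$

where $b\in R^m$, $h:X\to R^m$ is arbitrary and $g:X\to R$ is **bounded**. Let $\gamma(b)$ be the optimal value, $D=\{b:\gamma(b)<\infty\}$ and $\operatorname{osc}g=\sup g-\inf g$.

DEFINITION 1.2. For $b\in D$ put

$$r(b)=\sup_{t>0}\frac{\gamma(b)-\gamma(b+te)}{t}.$$

The program is *stable* at $b$ if $r(b)<\infty$. Its *instability set* is $\{b\in D:r(b)=\infty\}$.

REMARK 1.1. The number $r(b)$ is the least exact penalty parameter. That is, it is the infimum of all $r\ge0$ such that $g(x)+r\min\{t\ge0:h(x)\le b+te\}\ge\gamma(b)$ on $X$. Since $g$ is bounded, only small $t$ matter for its finiteness. Thus stability agrees with the notion in [10] and with calmness of the value function; see Burke [6].

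DEFINITION 1.3. A set $S\subset R^m$ is *thin* if $c^{-1}(S)$ has Lebesgue measure zero for every $C^1$ curve $c:[\alpha,\beta]\to R^m$ with $c'(t)\in\operatorname{int}K$ for all $t$.

Benson and Morin [5] related stability to proper efficiency in the convex case. Clarke [7] proved that inequality constrained programs are calm at almost every right-hand side. For $m=1$, a converse follows from the classical theorem that every null $G_\delta$ set is the set of infinite derivatives of a continuous increasing function; see Zahorski [15]. For $m\ge2$, measure zero is not the right condition. For example, no program is unstable along a whole segment in direction $e$.

Our main result, Theorem 3.2, states that the instability sets of programs with lower semicontinuous value function are precisely the thin $G_\delta$ sets. Theorem 3.1 is a quantitative counterpart for bounded Borel sets, with the exact constant. Section 4 treats (MOP).

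Necessity is the easy half. For sufficiency one must turn information about each curve separately into one estimate valid for all curves. This difficulty is known in geometric measure theory. Alberti, Csörnyei and Preiss [1, 2] introduced widths of sets along cones and the associated width functions, and asked whether purely unrectifiable Borel sets are uniformly so. For compact sets a limiting argument suffices; see also Alberti and Marchese [3]. Máthé has announced a positive answer, as reported by Maleva and Preiss [12]; we have not seen his proof. The zero-width case of Theorem 2.1 below is a cone version of that statement, and we claim no priority for that case. We prove an exact equality for every value of the width.

The argument combines a density lemma with Choquet's theorem. It is modelled on the increasing sets lemma for Hausdorff measures (Rogers [13]) and on Vovk's treatment of game-theoretic probability [14]. The gluing of width functions in Lemma 3.2 follows ideas in [3, 12].

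## 2. The width of a set of right-hand sides

Put

$$\|v\|=\min\{t\ge0:-te\le v\le te\},\qquad \kappa(v)=\max\{t:te\le v\},$$

and fix a linear function $\psi$ with $\psi(v)\ge\|v\|$ on $K$. In the main example, $\kappa(v)=\min_iv_i$ and we take $\psi(v)=\sum_iv_i$. The function $\kappa$ is continuous and nondecreasing, it is positive exactly on $\operatorname{int}K$, and $\kappa(v+te)=\kappa(v)+t$.

A *monotone curve* is a Lipschitz map $c:[\alpha,\beta]\to R^m$ with $c(s)\le c(t)$ for $s\le t$. It carries the measure $d\nu_c=\kappa(c'(t))\,dt$. Integrating $c'\ge\kappa(c')e$ gives

$$c(t)\ge c(s)+\nu_c[s,t]\,e,\quad s\le t. \tag{2}$$

DEFINITION 2.1. The *width* of $S\subset R^m$ is $w(S)=\sup_c\nu_c(c^{-1}(S))$. The supremum is over all monotone curves, and outer measure is used for nonmeasurable sets.

The width is monotone and countably subadditive.

LEMMA 2.1. *A set $S$ is thin if and only if $w(S)=0$.*

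*Proof.* Sufficiency is immediate. For necessity, let $c$ be a monotone curve, $T=\{t:c'(t)\in\operatorname{int}K\}$ and $\varepsilon>0$. By the theorems of Lusin and Egorov, there is a compact $L\subset T$ with $|T\setminus L|<\varepsilon$ on which $c'$ is continuous and the difference quotients of $c$ converge uniformly.

Suppose $|L|>0$, and put $v=c'$ on $L$. If $(s,t)$ is a bounded component of $R\setminus L$, then $a=(c(t)-c(s))/(t-s)$ lies in $\operatorname{int}K$. On $[s,t]$ put

$$v=a+\phi_1\,(c'(s)-a)+\phi_2\,(c'(t)-a).$$

Here $\phi_1,\phi_2$ are continuous, have disjoint supports and zero integrals, satisfy $\phi_1(s)=\phi_2(t)=1$, and take values in $[-\eta,1]$. We choose $\eta\in(0,1)$ so small that $v\in\operatorname{int}K$.

The supremum of $\|v-c'(s)\|$ over such a gap tends to zero with the length of the gap. Hence $v$ is continuous on $[\min L,\max L]$. One of its primitives agrees with $c$ on $L$, so $L\cap c^{-1}(S)$ is null. Since $\varepsilon$ is arbitrary and $\nu_c$ is carried by $T$, we obtain $\nu_c(c^{-1}(S))=0$. □

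THEOREM 2.1. *For every bounded Borel set $S\subset R^m$,*

$$w(S)=\inf\{w(G):G\supset S,\ G\text{ open}\}.$$

The proof uses a tree of nested order intervals, which we now construct.

A *box* is a set $Q=[p,q]=\{v:p\le v\le q\}$ with $q-p\in\operatorname{int}K$. Its *weight* is $\kappa(Q)=\kappa(q-p)$. Its *size* is $\psi(q-p)$, which bounds its diameter. Write $[p,q]\prec[p',q']$ if $q\le p'$. Adding the diagonals of the boxes shows that

$$\sum_i\kappa(Q_i)\le\kappa(Q)\quad\text{whenever } Q_1\prec\dots\prec Q_k\text{ are contained in }Q. \tag{3}$$

Fix $\varepsilon>0$ and a box $Q_0=[p_0,q_0]$, of size $d$, with $S\subset\operatorname{int}Q_0$. Put $\delta_n=\varepsilon4^{-n}$ for $n\ge1$. Choose a finite set $Z_n$ that meets both $[v,v+\delta_ne]$ and $[v-\delta_ne,v]$ for every $v\in Q_0$. This is possible because these boxes are balls of radius $\delta_n/2$.

A *node* of level $n\ge0$ is a sequence of boxes $\sigma=(Q_0\supset Q_1\supset\dots\supset Q_n)$ in which, for $j\ge1$, the box $Q_j$ has both endpoints in $Z_j$ and size at most $2^{-j}d$. Put $\kappa(\sigma)=\kappa(Q_n)$.

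Let $\Omega$ be the space of infinite sequences all of whose prefixes are nodes. Each level is finite, so $\Omega$ is compact and metrizable in the product topology. The set $\Omega_\sigma$ of sequences with prefix $\sigma$ is open. The map $\pi:\Omega\to Q_0$, which sends a sequence to the common point of its boxes, is continuous.

Two nodes are *nested* if one is a prefix of the other. For nodes that are not nested, write $\sigma\prec\sigma'$ if $Q_j\prec Q'_j$ at the first index $j$ where they differ. Their last boxes are then ordered in the same way. The definition also gives the following rule.

(R) If $\sigma\prec\sigma'$, $\tau$ is nested with $\sigma$, and $\tau'$ is nested with $\sigma'$, then either $\tau,\tau'$ are nested or $\tau\prec\tau'$.

A *chain* is a finite set of nodes any two of which are comparable under $\prec$. Its weight is the sum of their weights. For a set $\mathcal A$ of nodes, let $N(\mathcal A)$ be the supremum of the weights of chains in $\mathcal A$. Say that $\mathcal A$ *covers* $\Gamma\subset\Omega$ if $\Gamma\subset\bigcup_{\sigma\in\mathcal A}\Omega_\sigma$, and define

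$$C(\Gamma)=\inf\{N(\mathcal A):\mathcal A\text{ covers }\Gamma\}.$$

The function $C$ is finite, monotone and countably subadditive, and $C(\Omega_\sigma)\le\kappa(\sigma)$.

LEMMA 2.2. *If $\Gamma_1\subset\Gamma_2\subset\dots\subset\Omega$, then $C(\bigcup_j\Gamma_j)=\lim_jC(\Gamma_j)$.*

*Proof.* *Step 1.* We show that, for every $\Gamma\subset\Omega$ and every chain $\{\sigma_1,\dots,\sigma_k\}$,

$$\sum_{i=1}^kC(\Gamma\cap\Omega_{\sigma_i})\le C(\Gamma). \tag{4}$$

Let $\mathcal A$ cover $\Gamma$ and let $\eta>0$. If $\sigma_i$ has a prefix in $\mathcal A$, possibly itself, let $\tau_i$ be the shortest one. By (3), each node $\tau$ obtained in this way satisfies

$$\sum_{i:\,\tau_i=\tau}C(\Gamma\cap\Omega_{\sigma_i})\le\sum_{i:\,\tau_i=\tau}\kappa(\sigma_i)\le\kappa(\tau).$$

For each remaining $i$, the extensions of $\sigma_i$ in $\mathcal A$ cover $\Gamma\cap\Omega_{\sigma_i}$. They therefore contain a chain of weight at least $C(\Gamma\cap\Omega_{\sigma_i})-\eta$.

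Take the nodes of these chains together with the distinct $\tau_i$. No two of them are nested, so by (R) they form one chain in $\mathcal A$. Thus the left side of (4) is at most $N(\mathcal A)+k\eta$, and (4) follows.

*Step 2.* Fix $\theta\in(0,1)$. For $\Gamma\subset\Omega$, let $\Gamma'$ consist of the $\omega\in\Gamma$ such that

$$C(\Gamma\cap\Omega_\sigma)<\theta\kappa(\sigma)\quad\text{for every prefix }\sigma\text{ of }\omega .$$

We show that $C(\Gamma')=0$. Let $\mathcal A$ cover $\Gamma'$. After deleting nodes, we may assume that $\Omega_\sigma$ meets $\Gamma'$ for each $\sigma\in\mathcal A$, and that no two nodes of $\mathcal A$ are nested.

For $\sigma\in\mathcal A$, choose a cover $\mathcal A_\sigma$ of $\Gamma\cap\Omega_\sigma$ with $N(\mathcal A_\sigma)<\theta\kappa(\sigma)$. It contains no prefix of $\sigma$, since such a prefix has weight at least $\kappa(\sigma)$. We may therefore assume that it consists of extensions of $\sigma$.

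The union $\mathcal B$ of the $\mathcal A_\sigma$ covers $\Gamma'$. A chain in $\mathcal B$ splits into chains in the sets $\mathcal A_\sigma$, and by (R) the nodes $\sigma$ that occur form a chain in $\mathcal A$. Hence $N(\mathcal B)\le\theta N(\mathcal A)$. It follows that $C(\Gamma')\le\theta C(\Gamma')$, so $C(\Gamma')=0$.

*Step 3.* Let $a=\lim_jC(\Gamma_j)$, and let $\mathcal A$ consist of the nodes $\sigma$ with $C(\Gamma_j\cap\Omega_\sigma)\ge\theta\kappa(\sigma)$ for some $j$. One index $j$ serves all nodes of a given chain, so (4) gives $N(\mathcal A)\le a/\theta$. The points of $\bigcup_j\Gamma_j$ not covered by $\mathcal A$ belong to $\bigcup_j\Gamma_j'$. By Step 2 and subadditivity, $C(\bigcup_j\Gamma_j)\le a/\theta$. Let $\theta\to1$. The reverse inequality holds by monotonicity. □

LEMMA 2.3. $C(\pi^{-1}(S))\le w(S)$.

*Proof.* We use Choquet's capacitability theorem [11, Theorem 30.13] in the following form. Suppose a finite nonnegative monotone set function on a compact metric space is continuous along increasing sequences of arbitrary sets, and its value on each compact set is the infimum of its values on open supersets. Then its value on each Borel set is the supremum of its values on compact subsets.

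Lemma 2.2 and the definition of $C$ verify these hypotheses. It therefore suffices to prove $C(L)\le w(\pi(L))$ for every nonempty compact $L\subset\pi^{-1}(S)$.

The level $n$ prefixes of the points of $L$ form a finite cover of $L$. They contain a chain of weight at least $C(L)$. Let $[p_1,q_1]\prec\dots\prec[p_k,q_k]$ be its last boxes; each meets $\pi(L)$. Let $c_n$ be the polygon through $p_0,p_1,q_1,\dots,p_k,q_k,q_0$, parametrized on $[0,d]$ by $\psi(c_n(t)-p_0)=t$. It is monotone and 1-Lipschitz.

Put $u_n=\kappa(c_n')$ on the segments from $p_i$ to $q_i$, $1\le i\le k$, and $u_n=0$ elsewhere. Then

$$0\le u_n\le1,\qquad u_ne\le c_n',\qquad\int_0^du_n\ge C(L),$$

and $u_n(t)=0$ unless $c_n(t)$ is within $2^{-n}d$ of $\pi(L)$.

Along a subsequence, $c_n$ converges uniformly to a monotone curve $c$, and $u_n\to u$ weak\* in $L^\infty$. We have $c(t)-c(s)\ge(\int_s^tu)e$ for $s\le t$, so $u\le\kappa(c')$ almost everywhere. Since $\pi(L)$ is closed, $u=0$ almost everywhere outside $c^{-1}(\pi(L))$. Therefore $C(L)\le\int u\le w(\pi(L))$. □

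*Proof of Theorem 2.1.* By Lemma 2.3, there is a cover $\mathcal A$ of $\pi^{-1}(S)$ with $N(\mathcal A)\le w(S)+\varepsilon$. Define

$$G=\operatorname{int}Q_0\setminus\pi\Big(\Omega\setminus\bigcup_{\sigma\in\mathcal A}\Omega_\sigma\Big).$$

The removed set is compact and misses $S$. Thus $G$ is open and contains $S$, and $\mathcal A$ covers $\pi^{-1}(G)$.

Let $c$ be a monotone curve that meets $G$. Then $J_0=c^{-1}(Q_0)$ is a closed interval. Starting from the root and $J_0$, we construct at most $2^n$ nodes $\sigma$ of level $n$. Each comes with a closed interval $J_\sigma$ that $c$ maps into the last box of $\sigma$.

Given such a node $\sigma$ of level $n-1$, cut $J_\sigma$ into two intervals on each of which $\psi\circ c$ increases by at most $2^{-n}d$. Let $[s,t]$ be one of them. If $\nu_c[s,t]\le2\delta_n$, discard it. Otherwise choose $p,q\in Z_n$ with

$$c(s)\le p\le c(s)+\delta_ne,\qquad c(t)-\delta_ne\le q\le c(t).$$

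By (2), $[p,q]$ is a box. It lies between $c(s)$ and $c(t)$, so appending it to $\sigma$ gives a node. Discard a piece of $\nu_c$-measure $\delta_n$ from each end of $[s,t]$. By (2), $c$ maps the remaining closed interval into $[p,q]$, and we assign that interval to the new node.

Two children of one node are ordered by $\prec$. Hence any two constructed nodes are nested or comparable. The total discarded measure is at most $\sum_{n\ge1}2^n\cdot2\delta_n=2\varepsilon$.

A parameter $t\in J_0$ that is never discarded determines a sequence $\omega\in\Omega$ with $\pi(\omega)=c(t)$. If $c(t)\in G$, then $\omega$ has a shortest prefix $\sigma$ in $\mathcal A$, and $t\in J_\sigma$. Distinct shortest prefixes are not nested, so any finite number of them form a chain. Also $\nu_c(J_\sigma)\le\kappa(\sigma)$ by (2). Consequently,

$$\nu_c(c^{-1}(G))\le N(\mathcal A)+2\varepsilon\le w(S)+3\varepsilon .$$

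The set $G$ does not depend on $c$, so $w(G)\le w(S)+3\varepsilon$. □

The next construction adapts the width function of [1, 2].

LEMMA 2.4. *Let $G$ be open with $w(G)<\infty$. There is a nondecreasing 1-Lipschitz function $V_G:R^m\to[0,w(G)]$ such that, for each $b\in G$, $V_G(b+te)=V_G(b)+t$ for all small $t>0$.*

*Proof.* Let $V_G(b)$ be the supremum of $\nu_c(c^{-1}(G))$ over monotone curves $c:[\alpha,\beta]\to R^m$ with $c(\beta)\le b$. This function is nondecreasing and has the stated range.

Suppose $c(\beta)\le b+te$ with $t\ge0$. Let $s$ be the last parameter with $c(s)\le b$, or $s=\alpha$ if there is none. If $s<\beta$, then $\kappa(b-c(s))\le0$, and (2) gives

$$\nu_c[s,\beta]\le\kappa(b+te-c(s))\le t.$$

Thus $V_G(b+te)\le V_G(b)+t$. Since $b'\le b+\|b'-b\|e$, the function is 1-Lipschitz.

Finally, a curve ending below $b$ can be prolonged by segments to $b$ and then to $b+te$. If the last segment lies in $G$, this gives $V_G(b+te)\ge V_G(b)+t$. □

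## 3. Characterizations of instability

LEMMA 3.1. *For every program and every $M>0$,*

$$w(\{b\in D:r(b)\ge M\})\le\frac{\operatorname{osc}g}{M}. \tag{5}$$

*In particular, the instability set is thin. If $\gamma$ is lower semicontinuous, it is also a $G_\delta$ set.*

*Proof.* We use the covering argument of the one-sided maximal inequality. Let $c:[\alpha,\beta]\to R^m$ be a monotone curve, prolonged beyond $\beta$ by a ray in direction $e$. Fix $0<M'<M$. Let $T_n$ be the set of $s\in[\alpha,\beta]$ such that $c(s)\in D$ and

$$\gamma(c(s))-\gamma(c(s)+te)\ge M't\quad\text{for some }t\ge1/n .$$

For such $s$ and $t$, choose $s'>s$ with $\nu_c[s,s']=t$. By (2),

$$\gamma(c(s))-\gamma(c(s'))\ge M'\nu_c[s,s']\ge M'/n .$$

Let $\eta>0$. Choose $s_1\in T_n$ within $\eta$ of $\inf T_n$. Then choose $s_2\in T_n\cap[s_1',\infty)$ within $\eta$ of the infimum of that set, and continue while possible.

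The function $\gamma\circ c$ is nonincreasing, and its finite values lie in $[\inf g,\sup g]$. So there are at most $n\operatorname{osc}g/M'$ steps, and $\sum_j\nu_c[s_j,s_j']\le\operatorname{osc}g/M'$. The intervals $[s_j-\eta,s_j']$ cover $T_n$. Letting $\eta\to0$ gives $\nu_c(T_n)\le\operatorname{osc}g/M'$. Now let $n\to\infty$ and $M'\to M$ to obtain (5). Thinness follows from Lemma 2.1.

If $\gamma$ is lower semicontinuous, then $D=\{\gamma\le\sup g\}$ is closed. Let $O_n$ be the set of $b\in D$ for which there exist $t>0$ and $b'$ with

$$b+te-b'\in\operatorname{int}K,\qquad\gamma(b)>\gamma(b')+nt .$$

This set is open in $D$, and $\{r>2n\}\subset O_n\subset\{r>n\}$. Hence the instability set is the $G_\delta$ set $\bigcap_nO_n$. □

Inequality (5) cannot be improved for any bounded Borel set.

THEOREM 3.1. *Let $S\subset R^m$ be a bounded Borel set and $M>0$. Over all programs with $S\subset D$ and $r\ge M$ on $S$, the infimum of $\operatorname{osc}g$ equals $M\,w(S)$.*

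*Proof.* The lower bound is (5). For the upper bound, Theorem 2.1 provides an open $G\supset S$ with $w(G)\le w(S)+\varepsilon$. Take $X=R^m$, $h(x)=x$ and $g=-MV_G$. Then $\gamma=g$. By Lemma 2.4, $r=M$ on $G$ and $\operatorname{osc}g\le M(w(S)+\varepsilon)$. □

To prescribe the instability set exactly, we must also keep the program stable at every other point.

LEMMA 3.2. *Let $S$ be a thin $G_\delta$ set and let $G_1\supset S$ be open. There is a continuous $V:R^m\to R$ such that:*

(i) *$V-\psi$ is nondecreasing, and $V=2\psi$ outside $G_1$;*

(ii) *$(V(b+te)-V(b))/t\to\infty$ as $t\downarrow0$, for every $b\in S$;*

(iii) *$\sup_{t>0}(V(b+te)-V(b))/t<\infty$ for every $b\notin S$.*

*Proof.* Write $S=\bigcap_{k\ge1}G_k$ with open sets $G_1\supset G_2\supset\cdots$. Let $(\phi_{kj})_{j\ge1}$ be a smooth locally finite partition of unity on $G_k$, with compact supports in $G_k$. Extend these functions by zero.

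The bounded Borel set $S\cap\operatorname{supp}\phi_{kj}$ has width zero by Lemma 2.1. By Theorem 2.1, it lies in an open set $O_{kj}$ with

$$(1+\operatorname{Lip}\phi_{kj})\,w(O_{kj})\le2^{-k-j}.$$

Put $V_{kj}=V_{O_{kj}}$ and

$$V=2\psi+\sum_{k,j}\phi_{kj}V_{kj}.$$

The series converges uniformly and vanishes outside $G_1$. For all $b,b'$,

$$V(b')-V(b)=2\psi(b'-b)+\sum_kA_k(b,b')+\rho(b,b'), \tag{6}$$

where

$$A_k(b,b')=\sum_j\phi_{kj}(b)\,[V_{kj}(b')-V_{kj}(b)],$$

$$\rho(b,b')=\sum_{k,j}[\phi_{kj}(b')-\phi_{kj}(b)]\,V_{kj}(b').$$

The choice of $O_{kj}$ gives $|\rho(b,b')|\le\|b'-b\|$.

If $b\le b'$, then every $A_k(b,b')$ is nonnegative and $\|b'-b\|\le\psi(b'-b)$. This proves (i).

Let $b\in S$. For each $k$, only finitely many $j$ have $\phi_{kj}(b)>0$, and for these $b\in O_{kj}$. By Lemma 2.4, $A_k(b,b+te)=t$ for small $t$. As this holds for every $k$ and all the terms are nonnegative, (6) gives (ii).

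Let $b\notin S$, say $b\notin G_{n+1}$. Then $A_k(b,b+te)=0$ for $k>n$, and $A_k(b,b+te)\le t$ for $k\le n$. The quotient in (iii) is therefore at most $2\psi(e)+n+1$. □

THEOREM 3.2. *A set $S\subset R^m$ is the instability set of a program with bounded objective and lower semicontinuous value function if and only if $S$ is a thin $G_\delta$ set.*

*In that case the program can be chosen in any one of the following forms:*

(a) *$X=R^m$, $h(x)=x$, and $g$ is continuous;*

(b) *$X=R^m$, and $g,h$ are Lipschitz;*

(c) *provided $S$ is bounded, $X$ is compact and convex, $h(x)=x$, and $g$ is continuous.*

*Proof.* 'Necessity.' This is contained in Lemma 3.1.

'Sufficiency.' Take $V$ from Lemma 3.2 and put $W=\arctan V$. This function is bounded, continuous and nondecreasing, and it inherits (ii) and (iii). For (a), take $g=-W$. Then $\gamma=-W$, and the instability set is $S$.

For (b), let $\theta(x)$ be the unique real solution of $\theta=W(x-\theta e)$. Put $h(x)=x-\theta(x)e$ and $g=-\theta=-W\circ h$. Since $h(b+W(b)e)=b$, the map $h$ is onto, and again $\gamma=-W$. If $\theta(x')>\theta(x)+\|x'-x\|$, then $h(x')\le h(x)$, which gives the contradiction $\theta(x')\le\theta(x)$. Hence $g$ and $h$ are Lipschitz.

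For (c), take $G_1$ bounded. Choose $p$ and $a>\psi(p)$ with $G_1\subset\{x\ge p:\psi(x)<a\}$. Put $X=\{x\ge p:\psi(x)\le a\}$ and $g=-V$. By (i), $V<2a$ where $\psi<a$, and $V=2\psi$ where $\psi\ge a$. If $b\ge p$ and $\psi(b)\ge a$, the segment from $p$ to $b$ contains a point with $\psi=a$. It follows that $D=p+K$ and $\gamma=-\min\{V,2a\}$ on $D$. This value function is lower semicontinuous, and by (ii) and (iii) the instability set is $S$. □

COROLLARY 3.1. *A Borel set is contained in the instability set of some program with bounded objective if and only if it is thin.*

*Proof.* Necessity follows from Lemma 3.1. Conversely, apply Theorem 2.1 to countably many bounded pieces of a thin Borel set. This gives open supersets of arbitrarily small width, and hence a thin $G_\delta$ superset. Theorem 3.2 applies to the latter. □

REMARK 3.1. The hypotheses on the program in Theorem 3.2 hold whenever $X$ is compact and $g,h$ are continuous.

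If $T\subset R$ is a dense null $G_\delta$ set, then $\psi^{-1}(T)$ is thin. So instability can be generic in the sense of Baire. On the other hand, for $K=R^2_+$ no program is unstable along the whole arc $\{(t,t^2):1\le t\le2\}$, although this arc is null on every straight line. Lines therefore cannot replace curves in Definition 1.3.

## 4. The sets of properly and improperly efficient solutions

From now on all orders are componentwise, $e=(1,\dots,1)$ and $\psi(v)=\sum_iv_i$. Let $f_{-i}$ denote $f$ with its $i$th component deleted. Its values are the constraint levels used when $f_i$ is minimized subject to bounds on the other criteria. Put

$$I_i=\{x\in\mathrm E:M_i(x)=\infty\},$$

so that $\mathrm E\setminus\mathrm{PE}=I_1\cup\dots\cup I_l$.

THEOREM 4.1. (a) *If $f_i$ is bounded, then for every $M>0$,*

$$w\big(\{f_{-i}(x):x\in\mathrm E,\ M_i(x)\ge M\}\big)\le\frac{\operatorname{osc}f_i}{M}.$$

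*In particular, $f_{-i}(I_i)$ is thin.*

(b) *Let $S\subset R^{l-1}$ be a thin $G_\delta$ set in the interior of a box $X$. There is a continuous $g:X\to R$ such that, for $f(x)=(x,g(x))$,*

$$\mathrm E=X,\qquad \mathrm E\setminus\mathrm{PE}=I_l=S.$$

*Consequently, a bounded Borel set lies in $f_{-l}(I_l)$ for some problem with bounded criteria if and only if it is thin.*

*Proof.* (a) Consider the program with $g=f_i$ and $h=f_{-i}$. If $x\in\mathrm E$ and $b=f_{-i}(x)$, then $\gamma(b)=f_i(x)$. By Remark 1.1, $r(b)=M_i(x)$. Apply Lemma 3.1.

(b) Take $g=-V$ with $V$ from Lemma 3.2. By (i), $x'\le x$ and $x'\ne x$ imply $g(x')>g(x)$, so $\mathrm E=X$. By (ii), $S\subset I_l$.

Let $x\in X\setminus S$, and let $L$ be the supremum in (iii) at $x$. For $x'\in X$ put $t=\max_{j<l}(x'_j-x_j)^+$. Since $x'\le x+te$, property (i) gives

$$(V-\psi)(x')\le(V-\psi)(x+te)\le(V-\psi)(x)+Lt .$$

As $\sum_if_i=\psi-V$, this implies (1) at $x$ with $\lambda=e$ and $r=L$. Hence $x\in\mathrm{PE}$.

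The last assertion follows because a bounded thin Borel set has a bounded thin $G_\delta$ superset, by Theorem 2.1. □

COROLLARY 4.1. *Let $f$ be bounded and $\lambda\in\operatorname{int}R^l_+$. For all $b\in R^l$ outside a thin set, every solution of $\min\{\lambda^Tf(x):x\in X,\ f(x)\le b\}$ is properly efficient.*

*Proof.* By Lemma 3.1, we may assume that this program is stable at $b$. A solution $x^*$ is efficient. Since $f(x^*)\le b$, the penalty inequality of Remark 1.1 implies (1). □

REMARK 4.1. The corollary applies to the multicriteria discrete time control problem of [10, Section 4] when the feasible control-parameter pairs form a compact set on which the criteria are continuous. Along any $C^1$ path of aspiration levels with positive velocity components, almost every feasible level yields only properly efficient pairs.

Theorem 4.1 does not say that most of a Pareto front is properly efficient. To see what is possible on the front itself, project it along the diagonal onto $H=\{x\in R^l:\sum_ix_i=0\}$. This projection is injective on any set of mutually nondominated points. Every compact set of such points therefore has the form $f(X)$, where

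$$f(x)=x+\tau(x)e,\qquad X\subset H\text{ compact},\quad\tau:X\to R\text{ continuous}. \tag{7}$$

Density of properly efficient points is classical; see Arrow, Barankin and Blackwell [4] for convex sets and Henig [9] for nonconvex sets. The next theorem gives a converse.

THEOREM 4.2. *Let $X\subset H$ be nonempty and compact, and let $F\subset X$. There is a problem of the form (7) with $\mathrm E=X$ and $\mathrm{PE}=F$ if and only if $F$ is a dense $F_\sigma$ subset of $X$. The function $\tau$ can then be chosen Lipschitz.*

*Proof.* The function $q(v)=\max_iv_i$ is subadditive, and it is positive on $H\setminus\{0\}$. We have

$$\max_i\,(f_i(x')-f_i(x))=q(x'-x)+\tau(x')-\tau(x).$$

Thus $x$ is efficient if and only if

$$\tau(x)-\tau(x')<q(x'-x),\quad\forall x'\in X\setminus\{x\}. \tag{8}$$

Take $\lambda=e$ in (1) and put $\theta=r/(r+l)$. We find that an efficient $x$ belongs to PE if and only if, for some $\theta\in(0,1)$,

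$$\tau(x)-\tau(x')\le\theta q(x'-x),\quad\forall x'\in X. \tag{9}$$

'Necessity.' For fixed $\theta$, condition (9) defines a closed set, and these sets increase with $\theta$. So PE is an $F_\sigma$ set.

Given $z\in X$, let $x_\theta$ minimize $\tau(x)+\theta q(x-z)$ on $X$. By subadditivity, $x_\theta$ satisfies (9). Any cluster point $x$ of $x_\theta$ as $\theta\to1$ satisfies $\tau(x)+q(x-z)\le\tau(z)$. By (8) at $z$, this forces $x=z$. Hence PE is dense.

'Sufficiency.' Write $F=\bigcup_{k\ge1}F_k$ with increasing compact sets $F_k$. By adding finite subsets of $F$, arrange that each $x\in X$ has a point $p\in F_k$ with $q(p-x)+q(x-p)\le4^{-k}$.

Put $\theta_k=1-2^{-k}$ and $\tau_0=0$. Use the usual Lipschitz extension formula to define

$$\tau_k(x)=\min_{p\in F_k}\,[\tau_{k-1}(p)+\theta_kq(p-x)].$$

Subadditivity gives

$$\tau_k(x)-\tau_k(x')\le\theta_kq(x'-x),\quad\forall x,x'\in X. \tag{10}$$

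From (10) for $k-1$, we obtain $\tau_k=\tau_{k-1}$ on $F_k$ and $0\le\tau_k-\tau_{k-1}\le4^{-k}$ on $X$. So $\tau_k$ increases to a Lipschitz function $\tau$ with

$$0\le\tau-\tau_k\le4^{-k}\ \text{ on }X,\qquad\tau=\tau_k=\tau_{k-1}\ \text{ on }F_k.$$

If $x'\ne x$, then for large $k$,

$$\tau(x)-\tau(x')\le(1-2^{-k})\,q(x'-x)+4^{-k}<q(x'-x).$$

Thus $\mathrm E=X$.

If $x\in F_k$, then $\tau(x)-\tau(x')\le\tau_k(x)-\tau_k(x')$, so (9) holds with $\theta=\theta_k$.

If $x\notin F$, let $p_k\in F_k$ attain the minimum defining $\tau_k(x)$. Then $p_k\ne x$ and

$$\tau(x)\ge\tau_k(x)=\tau(p_k)+\theta_kq(p_k-x).$$

Since $\theta_k\to1$, condition (9) fails for every $\theta<1$. Therefore $\mathrm{PE}=F$. □

REMARK 4.2. Huang and Yang [10] remark that PE is generally much smaller than E, and they give a min–max problem whose solution is not properly efficient. Theorem 4.2 shows how far both observations go. Let $X$ be a ball in $H$ and let $F$ be countable and dense. The Pareto front is then an $(l-1)$-dimensional Lipschitz surface with only countably many properly efficient points. By (8), for each reference point $z\in X$, the problem $\min_x\max_i(f_i(x)-z_i)$ has the unique solution $x=z$. This solution is improper for all but countably many $z\in X$. For the same problem, the scalarization in Corollary 4.1 gives properly efficient solutions at all feasible aspiration levels outside a thin set.

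## 5. Conclusions

For programs with a bounded objective and a lower semicontinuous value function, the possible instability sets are exactly the thin $G_\delta$ sets. On bounded Borel sets, the width gives the exact relation between the oscillation of the objective and the least exact penalty parameter. For bounded criteria, thinness is the only restriction on bounded Borel sets of constraint levels that carry unbounded trade-offs. In diagonal coordinates on a compact front, the only restriction on PE is that it be a dense $F_\sigma$ set.

The constructed data are continuous or Lipschitz, and we do not determine which thin sets arise from smooth data. The proof of Theorem 2.1 uses finite dimension and the linear growth of the penalty. Infinitely many constraints and penalties of lower order are not covered.
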